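# A Square-Root Law for Multiple Model Adaptive Control with Blending and Random Probing

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how the number $N$ of corner models of an uncertainty polytope limits the transient performance of adaptive control. The plants are discrete-time, multivariable, linear and time-invariant, and the corners have bounded norms. Only the true plant must be stabilizable and detectable, with known margins, so the polytope may contain unstabilizable models. We construct an output feedback regulator that depends on a random seed drawn once. For each such plant, with high probability, its induced $\ell_2$-gain is at most $\exp(c\sqrt{\ln N})$ times a nearly polynomial factor in the numbers of inputs and outputs. The order $\sqrt{\ln N}$ is optimal in the worst case, even with full state measurement and exact matching. For $q$ affine uncertain parameters, the corresponding order is $\sqrt q$. In contrast, deterministic controllers, and certainty-equivalence blending with any weight update, can be forced to have a gain exponential in $q$. The construction is not claimed to be computationally efficient.

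## I. Introduction

Multiple model adaptive controllers either *switch* among candidate models [2] or *blend* them [3], [4]. A main reason for using them is to improve transients. Blending is attractive because $N$ fixed models describe every plant in their convex hull.

Lovi, Fidan and Nielsen [1] developed a blending scheme for non-square, continuous-time systems. They proved asymptotic tracking under exact matching, persistence of excitation, and full column rank of every convex combination of the input matrices. Their evidence on transients comes from simulations. Their corner selection uses $N=2^q$ models for $q$ uncertain parameters. This raises two questions: how large must the transient be as a function of $N$, and is a condition on the entire polytope needed to keep it small?

Quantitative results are available for other descriptions of uncertainty. For finitely many candidates, there are gain certificates [5] and finite-time guarantees for switching [6]. Mirror descent gives nearly dimension-free regret on several convex parameter sets [7]. For unstructured plants with $n$ states, a transient of size $2^{\Omega(n)}$ is unavoidable [8], and a gain of $2^{O(n\log n)}$ is attainable under full actuation [9]. We know of no published gain bound for general polytopes that is subpolynomial in $N$.

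In this paper we prove such a bound for discrete-time regulation. Suppose that the corners have bounded norms and that the true plant is stabilizable and detectable with known margins. Let $\nu-2$ be the total number of inputs and outputs. For each such plant, with probability at least $1-\delta$, our controller has gain at most

$$
e^{c\sqrt{\ln N}}\,(\nu/\delta)^{c\ln\ln\nu}
$$

against all disturbances simultaneously. The constant $c$ depends only on the norm bound and the margins. No matching, excitation or rank condition is assumed. The first factor is optimal up to the constant $c$, even for polytopes that satisfy the matching and rank conditions of [1]. On some such polytopes, the discrete-time form of the control law of [1] has gain at least $N/16$, however its weights are updated.

The square root comes from a balance. Probing an unstable plant for $R$ steps costs a factor $e^{O(R)}$. We show that blending then leaves an error with only $O((\ln N)/R)$ significant directions. These directions need not be identified on the input side, because feedback through equally many random input directions can compensate for them. This second step costs $e^{O((\ln N)/R)}$.

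The closest earlier result is in numerical linear algebra. Amsel et al. [10] approximate a matrix from a finite family $\mathcal F$ using about $\sqrt{\log|\mathcal F|}$ products with the matrix *and its transpose*. A controller has no access to the transpose of the plant, and here the family is a convex hull. We also borrow amplified probing with restarts [8], [9], repeated sketching of residuals [11], randomized range finding [12], randomly shifted rounding [13], the dual Youla parameter [14], and graph projections [15].

Section II states the problem and the assumptions. Section III describes the experiments. Section IV develops the identifier, and Section V constructs the controller and proves the main result. Section VI gives examples that establish the lower bounds. Section VII concludes.

*Notation.* The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector, the induced norm of a matrix, or the $\ell_2$ norm of a signal. The Frobenius norm and inner product are $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$. A semicolon stacks blocks vertically. The part of a signal $\xi$ before time $t$ is $\xi_{<t}$.

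Causal systems are formal power series $F=\sum_{j\ge0}F_j\zeta^j$ in the delay $\zeta$. The norm $\|F\|_\rho=\sum_j\rho^j\|F_j\|$ is submultiplicative, and $\|F\|_1$ bounds the $\ell_2$-gain. For $1\le\rho'<\rho$,

$$
\|F\|_{\rho'}\le\sum_{j\le H}(\rho')^j\|F_j\|+(\rho'/\rho)^H\|F\|_\rho. \tag{1}
$$

## II. Problem Formulation

The plant is

$$
x_{t+1}=A_px_t+B_pu_t+d_t,\qquad y_t=C_px_t+d'_t,\qquad t\ge0, \tag{2}
$$

where $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$ and $y_t\in\mathbb R^{n_y}$. The triple $\Theta_p=(A_p,B_p,C_p)$ is unknown. State feedback is the case $C_p=I$. Constants $\kappa\ge1$ and $\lambda\in(0,1)$ are known.

**Assumption 1.** A set $\mathcal S$ of $N$ corner models $(A_i,B_i,C_i)$ is known, with $\|A_i\|,\|B_i\|,\|C_i\|\le\kappa$ and $\Theta_p\in\operatorname{conv}(\mathcal S)$. △

Call $(A,B,C)\in\operatorname{conv}(\mathcal S)$ *admissible* if there are matrices $K,L$ with

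$$
\|K\|,\|L\|\le\kappa,\qquad \|(A+BK)^t\|,\ \|(A+LC)^t\|\le\kappa\lambda^t\quad(t\ge0).
$$

**Assumption 2.** The plant $\Theta_p$ is admissible. △

The gains in Assumption 2 are unknown, and no other point of the polytope has to be admissible.

A deterministic controller chooses $u_t$ as a function of $y_0,\dots,y_t$. Its gain on (2) is

$$
\gamma=\sup_{0<D<\infty}\frac{(\|x\|^2+\|u\|^2)^{1/2}}{D},\qquad D^2=\|x_0\|^2+\|d\|^2+\|d'\|^2,
$$

where the supremum is over initial states and disturbances. A randomized controller is a deterministic controller indexed by a random seed. The gain is evaluated after the seed is drawn, so the disturbances may depend on the seed. The plant may not.

Fix $\delta\in(0,1)$ and define

$$
\nu=m+n_y+2,\quad J=\lceil\log_2\log_2\nu\rceil,\quad R=\big\lceil\sqrt{\ln N}+4J\ln(\nu/\delta)\big\rceil,\quad \delta_0=(\delta/\nu)^4. \tag{3}
$$

Thus $N\le e^{R^2}$ and $e^{-R}\le\delta_0$. The objective is to achieve $\gamma\le e^{cR}$ with probability at least $1-\delta$.

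Throughout, a *constant* depends only on $\kappa$ and $\lambda$, and $c$ denotes a constant that may change between occurrences. We fix constants $1<\rho_2<\rho_1<\rho_0<1/\lambda$.

## III. Experiment Selection

In this section we show how to run experiments on the possibly unstable plant so that their outcomes do not depend on the disturbances.

### A. Coordinates Associated with a Model

Let $\xi=[u;y]$. For an admissible model with gains $K,L$, define

$$
\begin{aligned}
W&=I+\zeta\,[K;C]\,(I-\zeta(A+BK))^{-1}[B,\,-L],\\
W^{-1}&=I-\zeta\,[K;C]\,(I-\zeta(A+LC))^{-1}[B,\,-L].
\end{aligned}
$$

This is the usual doubly coprime factorization [14]. Both series have $\|\cdot\|_{\rho_0}\le c$, and $W_{21}W_{11}^{-1}$ is the transfer function of the model. Moreover, $W^{-1}\xi=[u-K\hat x;\,y-C\hat x]$, where

$$
\hat x_{t+1}=(A+LC)\hat x_t+Bu_t-Ly_t,\qquad \hat x_0=0.
$$

From now on, $W$ and $P$ denote the factorization and transfer function of the true plant. Its observer error $x-\hat x$ is the state of a stable system driven by $d+Ld'$. Hence, for every input, the lower block of $W^{-1}\xi$ has norm at most $cD$, and

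$$
\|x\|\le c(D+\|\xi\|),\qquad \|y_t\|\le c(D+\|\xi_{<t}\|). \tag{4}
$$

Let $\hat W$ be either $I$ or the factorization of an admissible model. Fix a starting time $t_0$ and a number

$$
\bar s\ge\max\{D,\|\xi_{<t_0}\|\}. \tag{5}
$$

Put $\xi^+=\xi-\xi_{<t_0}$ and count time from $t_0$. Define $[v;e]=\hat W^{-1}\xi^+$ and $[v^*;f]=W^{-1}\xi^+$. The preceding bound on the lower block gives

$$
[v;e]=V[v^*;f],\qquad V=\hat W^{-1}W,\qquad \|f\|\le c\bar s. \tag{6}
$$

The controller can compute $e_t$ and then assign $v_t$ freely through $u_t$. Since $V(0)=I$ and $\|V\|_{\rho_0}\le c$, the coefficients of $V_{11}^{-1}$ grow at most geometrically. Eliminating $v^*$ gives

$$
e=Sv+(V_{22}-SV_{12})f,\qquad S=V_{21}V_{11}^{-1},\qquad S_0=0,\quad\|S_j\|\le c^j. \tag{7}
$$

In particular, $\|(e-Sv)_{<\ell}\|\le c_0^\ell\bar s$ for a constant $c_0$. If $\hat W=I$, then $S=P$.

### B. Removing the Effect of the Disturbances

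An *experiment* is specified by $\hat W$, an input sequence $a$ of length $\ell$, and an accuracy $\varepsilon\in(0,1]$. Take a cubic grid in $\mathbb R^{n_y\ell}$ with mesh $\omega=\varepsilon/\sqrt{n_y\ell}$ and an independent, uniformly distributed shift.

The *ideal outcome* is the grid point nearest to $(Sa)_{<\ell}$. Its error is at most $\varepsilon/2$. The experiment is *regular* if no coordinate of $(Sa)_{<\ell}$ lies within $\omega\delta_0/(2n_y\ell)$ of a rounding boundary. By a union bound, it is regular with probability at least $1-\delta_0$.

To perform the experiment, the controller applies

$$
v=\mu a,\qquad \mu=\frac{4n_y\ell\,c_0^\ell\,\bar s}{\omega\delta_0},
$$

and rounds $e_{<\ell}/\mu$ to the grid.

**Lemma 1.** If (5) holds and the experiment is regular, then the measured outcome equals the ideal outcome. At the end of the experiment, the accumulated norm of $\xi$ is at most

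$$
\frac{c^\ell(1+\|a\|)(\nu\ell)^{3/2}}{\varepsilon\delta_0}\,\bar s. \tag{8}
$$

*Proof.* By (7), $\|(e/\mu-Sa)_{<\ell}\|\le\omega\delta_0/(4n_y\ell)$, so no rounding boundary is crossed. Also, $\xi^+=\hat W[v;e]$ gives $\|\xi^+_{<\ell}\|\le c^\ell(\mu\|a\|+\bar s)$. Substituting $\mu$ proves (8). ∎

### C. Pulse Experiments

The next experiment measures the response in $k$ input directions.

**Lemma 2.** Let $G\in\mathbb R^{m\times k}$ satisfy $\|S_jG\|\le b^j$ for all $j\ge1$, where $b\ge1$ is known. For $H\ge1$ and $\varepsilon\in(0,1]$, put $\vartheta=4b^{2H}/\varepsilon$. There is an experiment with accuracy $\varepsilon$, length $kH+1$ and $\|a\|\le\vartheta^k\|G\|_F$ whose ideal outcome determines matrices $Y_j$ with

$$
\|Y_j-S_jG\|\le\varepsilon,\qquad 1\le j\le H.
$$

*Proof.* At time $(i-1)H$, apply $\vartheta^i$ times the $i$th column of $G$, for $i=1,\dots,k$. Apply zero at other times. Let the $i$th column of $Y_j$ be the outcome at time $(i-1)H+j$, divided by $\vartheta^i$. Before rounding,

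$$
Y_j=\sum_{l\ge0}\vartheta^{-l}S_{j+lH}\,G\,E^l,
$$

where $E$ is the $k\times k$ nilpotent shift. The terms with $l\ge1$ have total norm at most $b^H\sum_{l\ge1}(b^H/\vartheta)^l\le\varepsilon/2$. Rounding adds at most $\varepsilon/2$. ∎

Until Section V-C, all estimates are computed from ideal outcomes. They therefore depend only on the plant and the seed. All random objects introduced below are drawn independently.

## IV. Online Parameter Identification

The identifier blends products of the corner matrices to estimate the Markov parameters of the plant.

### A. Multiple-Model Identifier Design

Set $\alpha=1/(2\kappa^2)$, $h=\lceil\log_2\nu\rceil$ and $F_j=\alpha^jP_j$. Since $P_j=C_pA_p^{j-1}B_p$, Assumption 1 gives

$$
F_j\in\mathcal K_j:=\operatorname{conv}\{\alpha^jC_{i_0}A_{i_1}\cdots A_{i_{j-1}}B_{i_j}\}.
$$

This polytope has at most $N^{j+1}$ corners, each of norm at most $2^{-j}$.

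Start with $\hat F=0$. For $i=1,\dots,J$, perform the following stage, with $\ell_i=\lceil R2^{i-J}\rceil$.

1. Draw standard Gaussian vectors $g_0,\dots,g_{h+\ell_i-1}\in\mathbb R^m$.
2. Run the experiment with $\hat W=I$, input $a_t=\alpha^{-t}g_t$ and accuracy $1/(1+\|g\|)$. Multiply its outcome at time $t$ by $\alpha^t$, and call the result $\bar y_t$.
3. For $j=1,\dots,h$, update simultaneously

$$
\hat F_j^+=\operatorname{Pr}_{\mathcal K_j}\Big(\hat F_j+\frac1{\ell_i}\sum_{t=h}^{h+\ell_i-1}\big(\bar y_t-(\hat Fg)_t\big)g_{t-j}^\top\Big). \tag{9}
$$

Here $\operatorname{Pr}$ is projection in the Frobenius norm. All other coefficients of $\hat F$ remain zero. Apart from rounding, $\bar y=Fg$.

### B. Convergence of the Identification Process

We use the following form of the Hanson–Wright inequality.

**Lemma 3** (See [16]). For a standard Gaussian vector $g$, a square matrix $M$ and $z>0$, with probability at least $1-2e^{-z}$,

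$$
|g^\top Mg-\operatorname{tr}M|\le c\big(\|M\|_F\sqrt z+\|M\|z\big),
$$

where $c$ is absolute.

**Theorem 1.** Under Assumption 1, there is an absolute constant $c_1$ such that, with probability at least $1-2hJ\delta_0$, the final estimate satisfies

$$
\sum_{j\ge1}\|F_j-\hat F_j\|_F^2\le c_1R. \tag{10}
$$

*Proof.* Let $\eta_i^2$ be the left side of (10) after stage $i$. Condition on the stages before stage $i$, and write $\Delta=F-\hat F$ and $\ell=\ell_i$. Let $F_j+Z_j$ be the argument of the projection in (9).

Let $\boldsymbol\Delta$ be the matrix mapping $g$ to $((\Delta g)_t)_{h\le t<h+\ell}$. Then

$$
\|\boldsymbol\Delta\|\le\|\Delta\|_1\le2,\qquad \|\boldsymbol\Delta\|_F\le\sqrt\ell\,\eta_{i-1}.
$$

For a corner $M$ of $\mathcal K_j$, let $\mathbf M$ map $g$ to $(Mg_{t-j})_{h\le t<h+\ell}$. Then $\|\mathbf M\|\le2^{-j}$ and $\operatorname{tr}(\boldsymbol\Delta^\top\mathbf M)=\ell\langle\Delta_j,M\rangle$. Up to a rounding error of at most $2^{-j}$,

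$$
\langle Z_j,M\rangle=\frac1\ell\Big(g^\top\boldsymbol\Delta^\top\mathbf Mg-\operatorname{tr}(\boldsymbol\Delta^\top\mathbf M)\Big).
$$

Apply Lemma 3 with $z=(j+2)R^2$ to every corner. There are at most $e^{(j+1)R^2}$ corners. With probability at least $1-2\delta_0$, we obtain

$$
\max_{M\in\mathcal K_j}|\langle Z_j,M\rangle|\le c(j+2)2^{-j}\Big(\frac{\eta_{i-1}R}{\sqrt\ell}+\frac{R^2}{\ell}+1\Big). \tag{11}
$$

Since $F_j\in\mathcal K_j$, the projection inequality gives

$$
\|\hat F_j^+-F_j\|_F^2\le\langle Z_j,\hat F_j^+-F_j\rangle\le2\max_{M\in\mathcal K_j}|\langle Z_j,M\rangle|.
$$

The coefficients with $j>h$ contribute at most $m\sum_{j>h}4^{-j}\le1$. Put $r_i=R2^{J-i}$, which is at least $\max\{1,R^2/\ell_i\}$. Summing over $j$ yields

$$
\eta_i^2\le c_2\big(\eta_{i-1}\sqrt{r_i}+r_i\big)
$$

for an absolute constant $c_2\ge1$.

We claim that $\eta_i^2\le8c_2^2r_i\nu^{2^{-i}}$. This holds for $i=0$, because $\eta_0^2\le m$. If it holds for $i-1$, then $r_{i-1}=2r_i$ gives $\eta_i^2\le c_2(4c_2+1)r_i\nu^{2^{-i}}$, which proves the claim. Finally, $r_J=R$ and $\nu^{2^{-J}}\le2$. A union bound over $i$ and $j$ completes the proof. ∎

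The controller now selects an admissible model whose transfer function $\hat P$ satisfies

$$
\sum_{j\ge1}\|\alpha^j\hat P_j-\hat F_j\|_F^2<2c_1R. \tag{12}
$$

When (10) holds, the true plant is a candidate. To make the selection measurable, take the first candidate in a fixed countable dense list of admissible models. From now on, $\hat W$ is the factorization of the selected model.

**Corollary 1.** If Assumptions 1 and 2 and inequality (10) hold, there is a constant $\beta\ge1$ such that

$$
\|S_j\|\le\beta^j,\qquad \|S_j\|_F\le\beta^j\sqrt R,\qquad j\ge1. \tag{13}
$$

*Proof.* The lower block row of $\hat W^{-1}$ annihilates $[I;\hat P]$. It therefore equals $\hat M[-\hat P,\,I]$, where $\hat M=(\hat W^{-1})_{22}$. Thus

$$
S=\hat M(P-\hat P)W_{11}V_{11}^{-1}.
$$

By (10) and (12), $\|P_j-\hat P_j\|_F\le c\alpha^{-j}\sqrt R$. The coefficients of the other factors grow at most geometrically in the induced norm. This gives the second bound, and the first is in (7). ∎

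## V. Multiple Model Adaptive Control

The controller of the selected model need not stabilize the plant. However, (13) will allow us to reduce the remaining problem to one with $O(R)$ inputs and outputs. In Sections V-A and V-B we condition on the identification stages and suppose that (13) holds.

### A. Reduction of the Outputs and Inputs

A *Gaussian sketch* with $k$ columns is an $m\times k$ matrix with independent $\mathcal N(0,1/k)$ entries.

**Lemma 4** (See [17]). Let $M_1,M_2,\dots$ be fixed matrices with $m$ columns, such that $\sum_j\|M_j\|^2\le1$ and $\sum_j\|M_j\|_F^2\le r$, where $r\ge1$. Let $\varepsilon\in(0,1]$, and let $G$ be a Gaussian sketch with $k\ge cr/\varepsilon^2$ columns, for a sufficiently large absolute $c$. With probability at least $1-e^{-r}$, for all $i,j$,

$$
\|M_i(GG^\top-I)M_j^\top\|\le\varepsilon,\qquad\|M_jG\|\le\sqrt2.
$$

This is the sample covariance bound of [17], applied to the Gaussian vector $[M_1;M_2;\dots]g$. Its covariance has norm at most $1$ and trace at most $r$.

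We first find the output directions that matter.

**Proposition 1.** There is a pulse experiment, using a Gaussian sketch $G_1$ with at most $cR$ columns and constant $b,H,\varepsilon$, with the following property. With probability at least $1-\delta_0$, it determines $U\in\mathbb R^{n_y\times k'}$, where $k'\le cR$ and $\|U\|\le c$, for which there is a series $\Lambda$ satisfying

$$
\Lambda\,[V_{11};U^\top V_{21}]=I,\qquad\|\Lambda\|_{\rho_1}\le c. \tag{14}
$$

*Proof.* Let $[X_1,X_2]$ be the upper block row of $V^{-1}$, so that $X_1V_{11}+X_2V_{21}=I$. The uniform bounds on $V$ and $V^{-1}$ give a constant $H$ with

$$
(\rho_1/\rho_0)^H\|X_2\|_{\rho_0}\|V_{21}\|_{\rho_0}\le\tfrac14.
$$

Let $\varepsilon$ be a constant to be fixed below. Apply Lemma 4 to the matrices $(2\beta)^{-j}S_j$, with $r=R$. On the resulting event,

$$
\|S_jG_1\|\le(3\beta)^j,\qquad S_jS_j^\top\preceq S_jG_1G_1^\top S_j^\top+\varepsilon(2\beta)^{2j}I.
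$$

Use Lemma 2 with $b=3\beta$, and set $U=[Y_1,\dots,Y_H]$. Then $\|U\|\le c$. For $j\le H$,

$$
S_jS_j^\top\preceq2Y_jY_j^\top+\big(2\varepsilon^2+\varepsilon(2\beta)^{2H}\big)I\preceq c_H(UU^\top+\varepsilon I),
$$

where $c_H$ does not depend on $\varepsilon$.

Define $\Omega=\varepsilon(UU^\top+\varepsilon I)^{-1}$. Then $\|\Omega\|\le1$, and $\|\Omega S_j\|^2\le c_H\varepsilon$ for $j\le H$. Since $V_{21}=SV_{11}$, the coefficients of $X_2\Omega V_{21}$ up to order $H$ are $O(\sqrt\varepsilon)$. By (1), a sufficiently small constant $\varepsilon$ gives

$$
\|X_2\Omega V_{21}\|_{\rho_1}\le\tfrac12.
$$

Finally, $I-\Omega=ZU^\top$, where $Z=(UU^\top+\varepsilon I)^{-1}U$ and $\|Z\|\le\varepsilon^{-1/2}$. Hence

$$
\Lambda=(I-X_2\Omega V_{21})^{-1}[X_1,\,X_2Z]
$$

satisfies (14). ∎

Suppose that (14) holds, and put

$$
\Phi=I-[V_{11};U^\top V_{21}]\,\Lambda.
$$

This is an idempotent whose kernel is the graph of $U^\top S$. For $|\zeta|\le\rho_1$, the matrix $\Phi(\zeta)$ has rank $k'$ and norm at most $c$. Cauchy's estimate therefore gives

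$$
\|\Phi_j\|\le c\rho_1^{-j},\qquad\|\Phi_j\|_F\le c\rho_1^{-j}\sqrt R. \tag{15}
$$

We next show that random input directions suffice, although the relevant input directions are unknown.

**Proposition 2.** Let $G_2$ be an independent Gaussian sketch with $\lceil c_3R\rceil$ columns, where $c_3$ is a sufficiently large constant. Put $\bar G=\operatorname{diag}(G_2,I_{k'})$ and $T=U^\top SG_2$. With probability at least $1-\delta_0$, we have $\|S_jG_2\|\le(3\beta)^j$ for all $j\ge1$, and there are series $Q,\Psi$ such that

$$
\Pi:=I-Q\Phi\bar G=[I;T]\Psi,\qquad\Psi[I;T]=I,\qquad\|Q\|_{\rho_2},\|\Pi\|_{\rho_2}\le b_0. \tag{16}
$$

Here $b_0$ is a constant.

*Proof.* Let $\Phi'$ consist of the first $m$ columns of $\Phi$, and $\Phi''$ of its first $m$ rows. Fix $\sigma\in(\rho_2,\rho_1)$. By (13) and (15), for a large constant $c_4$, the combined list

$$
(2\beta)^{-j}S_j,\qquad c_4^{-1}\sigma^j\Phi'_j,\qquad c_4^{-1}\sigma^j(\Phi''_j)^\top
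$$

satisfies the hypotheses of Lemma 4, with $R\le r\le cR$. The lemma gives the bound on $S_jG_2$, together with

$$
\|\Phi'_jG_2\|,\ \|G_2^\top\Phi''_j\|\le c\sigma^{-j},\qquad
\|\Phi'_i(I-G_2G_2^\top)\Phi''_j\|\le c_4^2\varepsilon\sigma^{-i-j}.
$$

Thus $\|\Phi\bar G\|_{\rho_2}$ and $\|\bar G^\top\Phi\|_{\rho_2}$ are at most $c$. For a sufficiently small constant $\varepsilon$, the series

$$
\Xi=\Phi(I-\bar G\bar G^\top)\Phi=\Phi'(I-G_2G_2^\top)\Phi''
$$

has $\|\Xi\|_{\rho_2}\le\frac12$.

Set $Q=\bar G^\top\Phi(I-\Xi)^{-1}$. The norm bounds in (16) follow. Since $\Phi^2=\Phi$ and $\Phi\Xi=\Xi$,

$$
\Phi\bar GQ=(\Phi-\Xi)(I-\Xi)^{-1}=\Phi.
$$

Consequently $\Phi\bar G\Pi=0$, while $\Pi$ is the identity on $\operatorname{Ker}(\Phi\bar G)$. This kernel is the graph of $T$. Taking $\Psi$ to be the upper block row of $\Pi$ proves (16). ∎

### B. Control Design

Let $\mathcal G$ be the set of all pairs $(T',\Psi')$, of the same dimensions as $(T,\Psi)$, such that

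$$
T'_0=0,\qquad\Psi'[I;T']=I,\qquad\|[I;T']\Psi'\|_{\rho_2}\le b_0.
$$

This set is known to the controller, and it contains $(T,\Psi)$ when (16) holds. Choose constants $H'$ and $\varepsilon'>0$ with

$$
b_0(1+b_0)\big(3H'\varepsilon'+\rho_2^{-H'}\big)\le\tfrac12. \tag{17}
$$

Since $\|U\|\le c$, a pulse experiment with $G_2$ and constant accuracy estimates $T_1,\dots,T_{H'}$ to within $\varepsilon'$. The controller selects a pair in $\mathcal G$ whose first $H'$ coefficients are at distance less than $2\varepsilon'$ from these estimates. As before, it uses a fixed countable list that is dense in those coefficients.

It then applies

$$
v=G_2a,\qquad\chi=[a;U^\top e],\qquad\Psi'\chi=0. \tag{18}
$$

The first block of $\Psi'_0$ is $I$. Hence (18) determines $a_t$ from $e_t$ and past signals.

**Proposition 3.** On the events of Propositions 1 and 2, if (18) is started at a time at which (5) holds, then

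$$
\|\xi^+\|\le c(1+\|G_2\|)\bar s.
$$

*Proof.* Put $\Pi'=[I;T']\Psi'$. Since $(I-\Pi')[I;T']=0$,

$$
(I-\Pi')\Pi=(I-\Pi')[0;T-T']\Psi.
$$

We have $\|T_j-T'_j\|\le3\varepsilon'$ for $j\le H'$. Use the right side to bound the coefficients up to order $H'$, and the left side to bound the tail. Then (1) and (17) give $\|(I-\Pi')\Pi\|_1\le\frac12$.

By (6),

$$
\bar G\chi=[V_{11};U^\top V_{21}]v^*+f',\qquad f'=[V_{12};U^\top V_{22}]f,\qquad\|f'\|\le c\bar s.
$$

Therefore $(I-\Pi)\chi=Q\Phi f'$. The control law gives $\Pi'\chi=0$, so

$$
\chi=(I-\Pi')\Pi\chi+(I-\Pi')Q\Phi f'.
$$

A Neumann series yields $\|\chi\|\le c\bar s$. By (14), $v^*=\Lambda(\bar G\chi-f')$. The result follows from $\xi^+=W[v^*;f]$. ∎

It remains to remove the need to know $D$. The controller applies zero input up to and including the first time at which $y_t\ne0$. It then sets $s=\|y_t\|$ and begins an *epoch*, consisting of:

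1. the $J$ identification stages and the selection (12);
2. the pulse experiment with $G_1$, which gives $U$;
3. the pulse experiment with $G_2$ and the selection from $\mathcal G$;
4. the feedback (18).

Each experiment uses $\bar s=\max\{s,\|\xi_{<t_0}\|\}$. Every epoch uses the same seed.

Let $\bar\gamma=e^{c_*R}$, with the constant $c_*$ fixed below. An epoch is abandoned at time $t$ if a selection is impossible, or if the proposed input would make $\|\xi_{<t+1}\|>\bar\gamma s$. In that case the controller applies $u_t=0$, replaces $s$ by $\max\{2s,\|\xi_{<t+1}\|\}$, and begins a new epoch.

### C. Stability Analysis of the Closed Loop

We can now prove the upper bound.

**Theorem 2.** For every $\kappa\ge1$ and $\lambda\in(0,1)$ there is a constant $c$ with the following property. For every $\mathcal S$, every $\delta\in(0,1)$, and every plant satisfying Assumptions 1 and 2, the controller above satisfies, with probability at least $1-\delta$,

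$$
\gamma\le\exp\Big(c\sqrt{\ln N}+c\,\ln\ln\nu\cdot\ln(\nu/\delta)\Big). \tag{19}
$$

*Proof.* Consider the run with ideal outcomes, and exclude the following events.

- The conclusion of Theorem 1 fails. This has probability at most $2hJ\delta_0$.
- The conclusion of Proposition 1 or 2 fails. This adds at most $2\delta_0$.
- One of the $J+2$ experiments is not regular. This adds at most $(J+2)\delta_0$.
- In some stage $\|g\|^2>m(h+\ell_i)/\delta_0$, or $\|G_i\|_F^2>m/\delta_0$ for $i=1$ or $2$. By Markov's inequality, this adds at most $(J+2)\delta_0$.

Since $h,J\le\nu$ and $\nu\ge4$, the total is at most $\nu^4\delta_0\le\delta$. Fix a seed outside these events. The rest of the proof holds for all initial states and disturbances.

Suppose that an epoch begins with $s\ge D$. Then (5) holds at each of its steps. By Lemma 1 and induction, the epoch reproduces the ideal run, so both selections are possible.

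By (8), the logarithm of the growth factor in identification stage $i$ is at most $c(\ell_i+\ln(\nu/\delta))$. Since $\sum_i\ell_i\le2R+J$, these logarithms sum to at most $cR$. The two pulse experiments contribute at most $cR$ by Lemma 2 and (8). The final feedback does so by Proposition 3.

The accumulated norm is thus at most $e^{c_*R}s$ for a constant $c_*$, which we use to define $\bar\gamma$. An epoch with $s\ge D$ is then never abandoned.

Each restart at least doubles $s$, so there is a last epoch. If it is the first, then (4) gives $s\le cD$. Otherwise, the preceding epoch had a value $s'<D$. At the time $t$ when it was abandoned, $\|\xi_{<t}\|\le\bar\gamma s'$ and $u_t=0$. By (4), the last value of $s$ is at most $c\bar\gamma D$.

The last epoch never exceeds its threshold, so $\|\xi\|\le c\bar\gamma^2D$. This also holds if no epoch begins, since then $\xi=0$. Applying (4) once more gives $\gamma\le e^{cR}$, which is (19). ∎

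The number of corners can be replaced by the number of uncertain parameters. We use a standard fact: in a normed space of dimension $q$, the ball of radius $2\kappa$ has a $\kappa$-net of at most $5^q$ points. The convex hull of this net contains the ball of radius $\kappa$, because every linear functional of norm one is at least $\kappa$ somewhere on the net.

**Corollary 2.** Suppose that $\Theta_p$ lies in a known affine space of dimension $q\ge1$, that its three matrices have norm at most $\kappa$, and that it has gains $K,L$ as in Assumption 2. Then (19) is attainable with $\sqrt q$ in place of $\sqrt{\ln N}$.

*Proof.* Apply the net construction to the linear span of the affine space, with norm $\max\{\|A\|,\|B\|,\|C\|\}$. Then use Theorem 2 with $N\le5^{q+1}$ and $2\kappa$ in place of $\kappa$. ∎

## VI. Examples and Lower Bounds

The following examples show that the square root cannot be improved, and explain the roles of probing and randomization. The argument for (i) is that of Chen and Hazan [8], combined with a count of corners.

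**Theorem 3.** Let $\kappa=48$ and $\lambda\in(0,1)$. In each case below there is a polytope as in Assumption 1 with the stated property, and the plant whose existence is asserted is admissible.

**(i)** Let $n=m=n_y\ge16$ and $N\le5^{n^2}$ be the size of the net used in the proof, with $B_i=C_i=I$. For every randomized controller, some plant has $\gamma\ge2^{\lfloor n/2\rfloor}$ with probability at least $3/4$.

**(ii)** Let $n=m=n_y=q+1$ and $N=2^q$, with $B_i=C_i=I$. Consider any controller

$$
u_t=-\sum_{i=1}^N\hat w_i(t)A_iy_t,\qquad\sum_i\hat w_i(t)=1, \tag{20}
$$

with causal, possibly randomized, weights. Some plant has $\gamma\ge N/16$ with probability at least $3/4$.

**(iii)** Let $n=n_y=1$ and $m=q$, with at most $5^q$ corners. For every deterministic controller, some plant has $\gamma\ge2^{q-1}$.

**(iv)** Let $n=n_y=1$ and $N=m$. For every randomized controller, some plant has $\gamma\ge\sqrt m/2$ with probability at least $3/4$.

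*Proof.* (i) Take a $24$-net of the ball $\|A\|\le48$ as the corners. Their hull contains the ball $\|A\|\le24$. Draw $A_p$ with independent $\mathcal N(0,64/n)$ entries. It lies in this smaller ball with probability at least $1-e^{-n/2}$.

Fix the seed, take a fixed unit initial state, and set the disturbances to zero. Let $z_t$ be the component of $x_t$ orthogonal to $x_0,\dots,x_{t-1}$. The observations up to time $t$ reveal $A_p$ only on the span of those earlier states. Conditionally on these observations, $A_pz_t$ is therefore centered Gaussian with covariance $64\|z_t\|^2I/n$. The rest of $x_{t+1}$ is known.

For $t<\lfloor n/2\rfloor$, the vector $z_{t+1}$ is the projection of $x_{t+1}$ on a known subspace of dimension $k\ge n/2$. Shifting an isotropic Gaussian cannot increase the probability of a centered ball. Hence

$$
\mathbb P\big(\|z_{t+1}\|<2\|z_t\|\big)\le\mathbb P(\chi_k^2\le k/8)\le(e^{7/8}/8)^{k/2}\le e^{-0.3n}.
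$$

For $n\ge16$, we have $(n/2)e^{-0.3n}+e^{-n/2}<1/4$. Thus, with probability greater than $3/4$, the plant lies in the polytope and $\|x_{\lfloor n/2\rfloor}\|\ge2^{\lfloor n/2\rfloor}$. Averaging over the seed and applying Fubini's theorem gives the required plant. It is admissible with $K=L=-A_p$.

(ii) Let $A_p$ have subdiagonal $(\theta_1,\dots,\theta_q)\in[-8,8]^q$ and zeros elsewhere. Take the vertices of this box as corners, and draw the $\theta_j$ independently and uniformly. Start from the first coordinate vector, with no disturbances. Under (20),

$$
\|x_q\|=\prod_{j=1}^q|\theta_j-\hat\theta_j|,
$$

where $\hat\theta_j$ is the blended value of $\theta_j$ at time $j-1$. It depends only on the seed and on $\theta_1,\dots,\theta_{j-1}$.

For every real $z$, we have $\mathbb E|\theta_j-z|^{-1/2}\le2^{-1/2}$. Hence $\mathbb E\|x_q\|^{-1/2}\le2^{-q/2}$, and Markov's inequality gives $\mathbb P(\|x_q\|<2^q/16)\le1/4$. Fubini's theorem gives a fixed plant, which is admissible with $K=L=-A_p$.

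(iii) Consider $x_{t+1}=2x_t+b^\top u_t$ and $y_t=x_t$. Choose the corners for $b$ as a $1$-net of the ball of radius $2$. Every unit vector $b$ gives an admissible plant, with $K=-2b$ and $L=-2$.

Feed the controller the outputs $y_t=2^t$. Choose a unit vector $b$ orthogonal to its inputs $u_0,\dots,u_{q-2}$. From $x_0=1$, this plant produces exactly those outputs, so $x_{q-1}=2^{q-1}$.

(iv) Use the scalar plant of (iii), with the coordinate vectors as the corners for $b$. Fix the seed, feed the controller $y_t=2^t$, and choose $\ell$ with $4^\ell\ge m/4$. Put $\mathcal E=\sum_{t<\ell}\|u_t\|^2$.

Corner $i$ produces these outputs up to time $\ell$ when $x_0=1$ and $d_t=-(u_t)_i$ for $t<\ell$. For at least three quarters of the indices, $\sum_{t<\ell}(u_t)_i^2\le4\mathcal E/m$. For each of them,

$$
\gamma^2\ge\frac{4^\ell+\mathcal E}{1+4\mathcal E/m}\ge\frac m4.
$$

Averaging over the seed completes the proof. ∎

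**Corollary 3.** Fix $\kappa\ge48$, $\lambda\in(0,1)$ and $\delta\in(0,1/2]$. For a corner set $\mathcal S$, let $\gamma^*(\mathcal S)$ be the infimum of the gains that one randomized controller can guarantee with probability at least $1-\delta$ for each admissible plant. As $N\to\infty$,

$$
\sup_{\mathcal S}\gamma^*(\mathcal S)=\exp\big(\Theta(\sqrt{\ln N})\big).
$$

The supremum is over sets of at most $N$ corners, with norms at most $\kappa$ and $\nu\le\exp((\ln N)^{1/3})$.

*Proof.* In this range, the second term in the exponent of (19) is $o(\sqrt{\ln N})$. For the lower bound, apply Theorem 3(i) with $n=\lfloor\sqrt{\log_5N}\rfloor$. ∎

**Remark 1.** Example (i) has $q=n^2$ affine parameters, so the order $\sqrt q$ in Corollary 2 is also optimal. The polytopes in (i) and (ii) satisfy the matching and rank conditions of [1], for the discrete-time reference model $A_r=0$, $B_r=I$. With zero reference, (20) is the corresponding blended control law. Thus no choice of adaptation gain or weight update lets that law attain (19). Example (iii) shows that Theorem 2 fails for deterministic controllers, and (iv) shows that a factor at least polynomial in $\nu$ is needed. △

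## VII. Conclusions

For discrete-time regulation with bounded corners, known stabilizability and detectability margins, and moderately many inputs and outputs, the best worst-case gain that can be guaranteed with high probability is $\exp(\Theta(\sqrt{\ln N}))$. It is attained by a short blending identification followed by feedback through a small number of random input directions. Requiring exact matching and full rank on the whole polytope does not improve this order. Restricting the controller to certainty-equivalence blending makes it polynomial in $N$ or worse.

Several questions remain open. The projections and model selections used here may be expensive, and an efficient implementation is needed. We do not know whether the factor $\ln\ln\nu$ in (19) can be removed. Reference tracking, continuous-time feedback and time-varying plants have not been treated.
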